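\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}

\def\K{\mathbb{K}}
\def\Kbar{\overline{\mathbb{K}}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\f{\mathbf{f}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\F{\mathbf{F}}
\def\X{\mathbf{X}}
\def\scrC{\mathscr{C}}
\def\Iso{\mathrm{Iso}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Solving square polynomial systems with a hidden multi-homogeneous structure\\
Application to polynomial minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-homogeneous homotopy algorithms need the structure of the system as input. Besides the B\'ezout number, their cost involves a second quantity that can be exponentially larger. We remove both limitations for square systems given by a straight-line program over a field of characteristic zero. We give a probabilistic algorithm that computes all isolated solutions with a number of field operations polynomial in the size of the program and in a hidden B\'ezout number. This is the smallest multi-homogeneous B\'ezout number of any system obtained from the input by a linear change of variables and an invertible linear recombination of the equations. The algorithm is given neither these transformations nor the partition of the variables. Over the integers, its bit complexity is polynomial in the input size and in the same number, and linear in the actual height of the output.

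As an application, we minimize a linear form on a real algebraic set, assuming that some minimizer gives an isolated solution of the Lagrange system. The cost is polynomial in the input size, the height of the isolated Lagrange solutions and the hidden B\'ezout number of the Lagrange system.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

This paper is about the exact solution of polynomial systems that have few solutions for a structural reason, when the solver does not know that reason.

Let $\K$ be a field of characteristic zero and let $\f=(f_1,\dots,f_N)$ be in $\K[X_1,\dots,X_N]$. We write $\Iso(\f)$ for the set of isolated solutions of $\f=0$ in $\Kbar{}^N$, singular or not. Suppose that the variables are split into blocks of sizes $\mathbf n=(n_1,\dots,n_m)$ and that $f_i$ has degree at most $d_{i,j}$ in the $j$th block. Then $|\Iso(\f)|$ is at most the multi-homogeneous B\'ezout number~\cite{MS}
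\[
\scrC_{\mathbf n}(\mathbf d)=\text{coefficient of }\vartheta_1^{n_1}\cdots\vartheta_m^{n_m}\text{ in }\prod_{i=1}^N(d_{i,1}\vartheta_1+\cdots+d_{i,m}\vartheta_m),
\]
which we abbreviate to $\scrC$. Safey El Din and Schost~\cite{SS} turned this bound into a complexity estimate. Up to factors polynomial in the input size and the degrees, they compute the nonsingular solutions in $\scrC\scrC'$ field operations, and in $\scrC\mathscr H$ bit operations over $\Q$. Here $\scrC'$ bounds the degree of a homotopy curve, and $\mathscr H$ is an arithmetic B\'ezout number. Two obstacles separate this from a cost governed by the root count alone.

First, the second factor is not controlled by $\scrC$. With one block per variable, the system
\begin{equation}\label{eq:chain}
X_1,\quad X_2-X_1^2,\quad\dots,\quad X_N-X_{N-1}^2
\end{equation}
has $\scrC=1$ and $\scrC'\ge 2^{N-1}$.

Second, the structure has to be visible. Take $N\ge3$ and
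\begin{equation}\label{eq:cycle}
g_i=X_iX_{i+1}+\ell_i(X_i,X_{i+1}),\qquad i\in\Z/N\Z,
\end{equation}
with generic affine forms $\ell_i$, so that $\scrC=2$. Apply a generic linear change of variables, and replace the equations by generic linear combinations $f_1,\dots,f_N$. There are still two solutions, but the $f_i$ are dense quadrics, so the mixed volume and all multi-homogeneous B\'ezout numbers of $\f$ are at least $2^N$. Incremental solvers meet the same difficulty. The monomials $X_iX_{i+1}$ generate an ideal of height $\lceil N/2\rceil$, so $V(f_1,\dots,f_k)$ has degree $2^k$ for $k\le N/2$.

Such two-sided changes arise in optimization, where a change of variables also recombines the equations of the Lagrange system. We show that neither obstacle prevents solving in time polynomial in $\scrC$.

\subsection{Root counts and data structures}

\subsubsection{The diagonal degree}

Our bounds use an invariant that can be smaller than all multi-homogeneous B\'ezout numbers. The \emph{diagonal degree} $\beta(\f)$ is the number of solutions of
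\[
f_i+\alpha_iX_i+\gamma_i=0,\qquad 1\le i\le N,
\]
for generic constants $\alpha_i,\gamma_i$. It is a positive integer. A system $\g$ is \emph{linearly equivalent} to $\f$ if $\g=M'\circ\f\circ M$ with $M,M'\in\mathrm{GL}_N(\Kbar)$. We set
\[
\beta^*(\f)=\min\{\beta(\g)\mid \g\text{ linearly equivalent to }\f\}.
\]
The \emph{dependency graph} of $\g$ has vertices $1,\dots,N$, and an arc $i\to j$ whenever $\partial g_i/\partial X_j\neq0$. We call $\g$ \emph{connected} if this graph is strongly connected. A graph with one vertex counts as strongly connected.

\subsubsection{Input and output}

The input is a division-free straight-line program of length $L$. The output is a zero-dimensional parametrization, as in~\cite{GLS,SS}. If a linear form $u$ separates the points of a finite set $W\subset\Kbar{}^N$, the parametrization of $W$ associated to $u$ consists of
\[
q=\prod_{x\in W}(T-u(x)),\qquad v_j=\sum_{x\in W}x_j\prod_{x'\ne x}(T-u(x'))\quad(1\le j\le N).
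\]
The points of $W$ are the values of $(v_1/q',\dots,v_N/q')$ at the roots of $q$. The \emph{standard} parametrization uses $u=X_1+iX_2+\cdots+i^{N-1}X_N$, with the least integer $i\geq1$ for which $u$ is separating; one has $i\le N|W|^2+1$. Over $\Q$, its \emph{height} is the largest bit size of a numerator or denominator of its coefficients.

\subsection{Main results}

\subsubsection{Solving systems with a hidden structure}

\begin{theorem}\label{thm:main}
There is a probabilistic algorithm {\sf Solve} with the following property. Its only input is a straight-line program of length $L$ for a square system $\f$ in $N$ variables, over a field $\K$ of characteristic zero. With probability at least $7/8$, it returns the standard parametrization of $\Iso(\f)$ after
\[
(L+N+\beta^*(\f))^{O(1)}
\]
operations in $\K$.
\end{theorem}

There is no genericity assumption on $\f$, and its degree does not appear in the bound.

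\begin{corollary}\label{cor:mh}
In the setting of Theorem~\ref{thm:main}, suppose that some system linearly equivalent to $\f$ has multi-degree at most $\mathbf d$ for some partition of the variables into blocks of sizes $\mathbf n$. Then the theorem holds with the bound $(L+N+\scrC_{\mathbf n}(\mathbf d))^{O(1)}$.
\end{corollary}

Over $\Q$, the height of the output cannot be left out of the cost: replacing $X_1$ by $X_1-2$ in the first equation of~\eqref{eq:chain} gives a solution with about $2^{N-1}$ bits. Our estimate uses the actual height rather than an a priori bound.

\begin{theorem}\label{thm:bit}
Let $\f$ be a square system in $N$ variables, given by a straight-line program of length $L$ whose constants are integers of at most $b$ bits. Let $H$ be the height of the standard parametrization of $\Iso(\f)$. There is a probabilistic algorithm that, with probability at least $3/4$, finds $|\Iso(\f)|$ after $(L+N+b+\beta^*(\f))^{O(1)}$ bit operations, and the standard parametrization after
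\[
(L+N+b+\beta^*(\f))^{O(1)}\,H
\]
bit operations. As in Corollary~\ref{cor:mh}, one may replace $\beta^*(\f)$ by $\scrC_{\mathbf n}(\mathbf d)$.
\end{theorem}

A connected system may even be hidden by nonlinear transformations.

\begin{theorem}\label{thm:nonlin}
Suppose that $\f=\psi\circ\g\circ\varphi$, where $\g$ is connected and $\varphi,\psi$ are polynomial automorphisms of $\Kbar{}^N$ whose inverses have degree at most $e$. Then Theorems~\ref{thm:main} and~\ref{thm:bit} hold, for the same algorithms, with $e\,\beta(\g)$ in place of $\beta^*(\f)$.
\end{theorem}

The algorithm does not recover the hidden structure. It computes the radical of a matrix algebra built from the Jacobian matrices of $\f$, which puts $\f$ in block triangular form. The main point is that every diagonal block has a homotopy curve of degree $O(N^2\beta^*(\f)^2)$, although these blocks need not be those of the hidden system. Each curve is then reconstructed from a single one of its branches, so no start system is needed.

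We have not optimized the exponents, and the exponent of $\beta^*(\f)$ is well above two. When the structure is known and $\scrC'$ is close to $\scrC$, the algorithm of~\cite{SS} remains faster. We do not treat positive characteristic.

\subsubsection{Minimization problems}

In Section~\ref{sec:min} we minimize a linear form subject to polynomial equations, assuming that some minimizer extends to a real, isolated solution of the Lagrange system $\mathcal W$. The bit complexity is polynomial in the input size, in the height of $\Iso(\mathcal W)$ and in $\beta^*(\mathcal W)$. The last quantity depends neither on the linear coordinates nor on the basis in which the constraints are written.

\subsection{Related work}

\subsubsection{Complexity of polynomial system solving}

Geometric resolution algorithms~\cite{GHMMP,GLS,GM,HL} need no structural information. Their cost depends on the degrees of the intermediate varieties $V(f_1,\dots,f_k)$, which are exponential in the example built from~\eqref{eq:cycle}.

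Symbolic homotopies~\cite{HKPSW} have been designed for sparse~\cite{JMSW}, multi-homogeneous~\cite{SS}, determinantal~\cite{HSSV} and composed~\cite{Vu} systems. They are tailored to a given structure, and they pay for the degree of the homotopy curve as well as for the number of solutions. Similarly, Malajovich's bound for enumerating mixed cells~\cite{Mal} involves quermassintegrals in addition to the mixed volume. Finding the best partition of the variables is NP-hard, even in fixed coordinates~\cite{MM}. We know of no published algorithm whose cost is polynomial in $L$, $N$ and $\scrC$ alone.

\subsubsection{Techniques}

Recovering an algebraic function from one power series branch is a standard tool in polynomial factorization~\cite{Kal}. Sturtivant and Zhang~\cite{SZ} invert bijections given by straight-line programs, at a cost that depends on the degree of the inverse. Starting from a single solution is also the principle of numerical monodromy solvers~\cite{Mono}. Our passage to the limit at the end of the homotopy follows~\cite{SS}.

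The idea of bounding neighboring mixed volumes by combining the Alexandrov--Fenchel inequality with integrality comes from Esterov~\cite{Est}; see also~\cite{ABS}. We apply it to intersection indices. Triangular decompositions that are visible on the supports are used in~\cite{BRSY}. Common invariant subspaces of matrices are used to detect triangular polynomial maps in~\cite{EH}, and to attack a signature scheme in~\cite{KS}. What is new here is the degree bound for the blocks defined by the radical (Proposition~\ref{prop:layers}), and the complexity results that follow from it.

\subsection{Plan of the paper}

Section~\ref{sec:prelim} sets up notation and states two degree bounds, whose proofs are deferred to Section~\ref{sec:proof}. Section~\ref{sec:homotopy} describes the homotopy that solves one block. Section~\ref{sec:main} gives the main algorithm and its bit complexity, and Section~\ref{sec:min} treats minimization.

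\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Intersection indices}

Geometric statements are made over an algebraically closed field $\Omega$ of characteristic zero that contains all the data. We identify a square system $\h$ with a map $\Omega^n\to\Omega^n$, and write $d\h(x)$ for its Jacobian matrix. We often use the following classical fact, which holds because isolated solutions of a square system survive perturbation~\cite[Chapter~7]{SW}.

\begin{itemize}
\item[$\sf I_0$.] In a family of square systems depending polynomially on a point of an affine space, no member has more isolated solutions than the generic member.
\end{itemize}

Let $E_1,\dots,E_n$ be finite-dimensional subspaces of $\Omega[X_1,\dots,X_n]$, each containing $1$. Their \emph{intersection index} $[E_1,\dots,E_n]$ is the number of solutions of a generic system in $E_1\times\cdots\times E_n$. By $\sf I_0$, it bounds the number of isolated solutions of every such system, so it is monotone in each argument. We write $\langle\cdot\rangle$ for linear spans, and $EE'$ for the span of all products. We need three more properties.

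\begin{itemize}
\item[$\sf I_1$.] The solutions of the generic system are finite in number and avoid any prescribed proper closed subset of $\Omega^n$. This holds because the constant terms are generic.
\item[$\sf I_2$.] The index is symmetric, and $[E_1E_1',E_2,\dots,E_n]=[E_1,E_2,\dots,E_n]+[E_1',E_2,\dots,E_n]$.
\item[$\sf I_3$.] With $\mathcal E=(E_3,\dots,E_n)$, one has $[E_1,E_1,\mathcal E]\,[E_2,E_2,\mathcal E]\le[E_1,E_2,\mathcal E]^2$.
\end{itemize}

See~\cite{KK1,KK2}. The index is an intersection number of nef divisors on an irreducible projective variety, and $\sf I_3$ is the Khovanskii--Teissier inequality for these divisors~\cite[Section~1.6]{Laz}. In this notation, $\beta(\g)$ is the index of the spaces $\langle1,X_i,g_i\rangle$.

We attach two more numbers to a square system $\h$. Its \emph{mapping degree} $\mu(\h)$ is the number of solutions of $\h(x)=y$ for generic $y$. It is positive exactly when $\h$ is dominant, that is, when $\det d\h\ne0$. Its \emph{curve degree} $\delta(\h)$ is the number of solutions $(x,t)$ of
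\begin{equation}\label{eq:delta}
\h(x)=y+tw,\qquad\lambda\cdot x=c,
\end{equation}
for generic $y,w,\lambda\in\Omega^n$ and $c\in\Omega$. This is the index of the spaces $\langle1,t,h_i\rangle$ together with $\langle1,X_1,\dots,X_n\rangle$.

Both numbers are unchanged when $\h$ is composed on either side with an invertible affine map. By $\sf I_0$,
\begin{equation}\label{eq:mu}
|\Iso(\f)|\le\mu(\f)\le\beta^*(\f).
\end{equation}
In particular, a system that is not dominant has no isolated solution.

\begin{lemma}\label{lem:mh}
Let $\g$ be linearly equivalent to $\f$, with multi-degree at most $\mathbf d$. If $\f$ is dominant, then $\beta^*(\f)\le\scrC_{\mathbf n}(\mathbf d)$.
\end{lemma}
\begin{proof}
For generic $y$, the system $\g-y$ has an isolated solution, so $\scrC_{\mathbf n}(\mathbf d)>0$. A nonzero term of this coefficient assigns $n_j$ equations to the $j$th block, each of them with $d_{i,j}\ge1$. We may therefore permute the equations so that $X_i$ lies in the block assigned to $g_i$, for all $i$. The polynomials $g_i+\alpha_iX_i+\gamma_i$ then satisfy the same multi-degree bounds as the $g_i$.
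\end{proof}

Other root counts bound $\beta^*(\f)$ as well. It is at most $[E_1,\dots,E_N]$ whenever $1,X_i,g_i\in E_i$ for all $i$. By $\sf I_1$ and Bernstein's theorem, it is therefore at most the mixed volume of the Newton polytopes of the $g_i$, after the origin and the $i$th unit vector are added to the $i$th polytope.

\subsection{Layers and their degrees}\label{ssec:layers}

The first degree bound concerns connected systems.

\begin{proposition}\label{prop:conn}
Let $\g$ be a connected square system in $n$ variables. Then $\delta(\g)\le n^2\beta(\g)^2$. More generally, if $\varphi,\psi$ are polynomial automorphisms whose inverses have degree at most $e$, then
\[
\delta(\psi\circ\g\circ\varphi)\le e^2n^2\beta(\g)^2 .
\]
\end{proposition}

Connectedness is needed: the system~\eqref{eq:chain} has $\beta=1$ and $\delta\ge2^{N-1}$. So we must decompose $\f$, without access to the dependency graph of the hidden system.

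Assume that $\f$ is dominant. Choose a point $o$ where $d\f(o)$ is invertible, and put
\[
\F=d\f(o)^{-1}\f,
\]
seen as a map from $V=\Omega^N$ to itself. Let $\mathcal A\subset\mathrm{End}(V)$ be the unital algebra generated by the matrices $d\F(x)$, $x\in V$. Let $\mathcal R$ be its radical. The subspaces $U_k=\mathcal R^kV$ form a chain of $\mathcal A$-submodules
\[
V=U_0\supsetneq U_1\supsetneq\cdots\supsetneq U_s=0,
\]
and each quotient $U_{k-1}/U_k$ is a semisimple $\mathcal A$-module.

Choose a basis of $V$ adapted to this chain, and let $\X_k$ be the block of coordinates on $U_{k-1}/U_k$. All matrices $d\F(x)$ are block triangular in this basis. Since the characteristic is zero,
\begin{equation}\label{eq:tri}
\F=\big(\F_1(\X_1),\ \F_2(\X_1,\X_2),\ \dots,\ \F_s(\X_1,\dots,\X_s)\big).
\end{equation}
A \emph{layer} of $\f$ is a square system $\F_k(x_1,\dots,x_{k-1},\cdot)$, where $x_1,\dots,x_{k-1}$ are arbitrary values of the earlier blocks.

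\begin{proposition}\label{prop:layers}
Let $\f$ be dominant. Then $\mu(\F_1,\dots,\F_k)\le\mu(\f)$ for all $k$, and every layer $\h$ of $\f$ satisfies
\[
\mu(\h)\le\mu(\f),\qquad\delta(\h)\le\delta(\f),\qquad\delta(\h)\le N^2\beta^*(\f)^2 .
\]
\end{proposition}

\subsection{Model of computation}\label{ssec:model}

A \emph{field algorithm} handles field elements only through arithmetic operations and tests for zero, and it may \emph{draw} new elements. Reading an input and drawing an element each count as one step. In the \emph{generic run}, every drawn element is a new indeterminate. We analyze generic runs first, and pass to random integers by the following standard argument.

\begin{lemma}\label{lem:random}
Consider a field algorithm over $\K$ that takes at most $\Theta$ steps, and whose generic run outputs either {\sf fail} or a list of elements of $\K$. If its draws are independent and uniform in $\{1,\dots,2^{3\Theta}\}$, then it produces the same output with probability at least $1-2^{-\Theta}$.
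\end{lemma}
\begin{proof}
Represent each value of the generic run by a numerator and a denominator, both polynomials in the draws, and never simplify. The degrees at most double at each step. So the product of all denominators and all nonzero numerators has degree at most $2\Theta\,2^\Theta$. If this product does not vanish at the random draws, every test has the same outcome as in the generic run, and every value is the specialization of the generic one. The Schwartz--Zippel lemma bounds the probability of vanishing by $2\Theta\,2^{-2\Theta}\le2^{-\Theta}$.
\end{proof}

We use two known tools.

\emph{Dynamic evaluation}~\cite{D5}. Let $q\in k[T]$ be squarefree. A field algorithm can be run at all roots of $q$ simultaneously, by computing modulo $q$ and splitting $q$ with a gcd at each test. This multiplies the number of steps by a polynomial in $\deg q$. Indeterminates over $k$ remain indeterminates over $\bar k$, so a generic run is generic at every root.

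\emph{Local dimension test}~\cite{HSSV}. Suppose we are given a straight-line program of length $L$ for $n$ polynomials in $n$ variables, a solution with coordinates in the base field, and an integer $\mu$. Assume that this solution is either not isolated or has multiplicity at most $\mu$. Then one can decide whether it is isolated with $(L+n+\mu)^{O(1)}$ field operations.

\section{The homotopy from one branch}\label{sec:homotopy}

\subsection{Main statement}

In this section, $\h=(h_1,\dots,h_n)$ is a square system over a field $k$ of characteristic zero.

\begin{proposition}\label{prop:branch}
There is a field algorithm {\sf OneBranch} that takes a straight-line program of length $L$ for $\h$ and an integer $B\ge1$, and uses $(L+n+B)^{O(1)}$ steps. Its generic run returns either {\sf fail} or a parametrization of $\Iso(\h)$ of degree at most $B$. It does not return {\sf fail} if $B\ge\max(\mu(\h),\delta(\h))$.
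\end{proposition}

Until Subsection~\ref{ssec:algo}, we assume that $\h$ is dominant, and we write $\mu=\mu(\h)$ and $\delta=\delta(\h)$.

\subsection{The generic fiber}

Let $Y$ and $\Lambda$ be vectors of $n$ indeterminates. The ring $k(Y)[X_1,\dots,X_n]/(\h-Y)$ has finite dimension over $k(Y)$ and is a localization of $k[X_1,\dots,X_n]$, so it is a field. Hence the solutions $x^{(1)},\dots,x^{(\mu)}$ of $\h=Y$ are conjugate over $k(Y)$. The same argument applies after any extension of $k$.

The polynomial $\prod_i(T-\Lambda\cdot x^{(i)})$ lies in $k(Y)[\Lambda,T]$. Multiply it by the least common denominator of its coefficients, and call the result
\[
P\in k[Y,\Lambda,T].
\]
The roots of $P$ in $T$ are distinct and conjugate over $\Omega(Y,\Lambda)$. Its leading coefficient in $T$ lies in $k[Y]$, and it has no nonconstant factor in $\Omega[Y]$. So $P$ is irreducible over $\Omega$. Moreover, $P(\h(x),\Lambda,\Lambda\cdot x)=0$ for all $x$.

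\begin{lemma}\label{lem:P}
The total degree of $P$ in $Y$ is at most $\delta$.
\end{lemma}
\begin{proof}
We may assume that this degree is positive. Fix a generic $w\in\Omega^n$, and let $\partial_wP\neq0$ be the derivative of $P$ with respect to $Y$ in the direction $w$.

The points $(\h(x),\lambda,\lambda\cdot x)$ with $d\h(x)$ invertible form a constructible set of dimension $2n$, which is dense in the irreducible hypersurface $V(P)$. So the points of $V(P)$ that are not of this form, or at which $\partial_wP$ vanishes, lie in a closed set of dimension at most $2n-1$. For generic $(y,\lambda,c)$, the line $t\mapsto(y+tw,\lambda,c)$ misses that closed set.

It follows that $P(y+tw,\lambda,c)$ has $\deg_YP$ distinct roots, and that each root comes from a solution $(x,t)$ of~\eqref{eq:delta}.
\end{proof}

\subsection{The homotopy curve}

Let $a,w,\lambda$ be vectors of $n$ indeterminates. Put $k_0=k(a,w)$ and $k_1=k_0(\lambda)$. We follow the solutions of
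\[
\h(x)=y(t),\qquad\text{where}\quad y(t)=(1-t)(\h(a)+tw).
\]
At $t=0$ we know the solution $a$, and at $t=1$ we obtain the system to be solved.

The entries of $y(t)$ are algebraically independent over $k(a,t)$, and they generate $k_0(t)$ over that field. Hence the fiber $\h^{-1}(y(t))$ consists of $\mu$ points, which are conjugate over $k_0(t)$ and also over $k_1(t)$. This is the purpose of the term $tw$. Without it the fiber can split, as it does for $\h=(X_1^2,X_2^2)$.

Let $\tilde P(t,\Lambda,T)$ be $P(y(t),\Lambda,T)$ divided by the gcd in $k_0[t]$ of its coefficients. Define
\[
R=\tilde P(t,\lambda,T),\qquad R_j=-\frac{\partial\tilde P}{\partial\Lambda_j}(t,\lambda,T)\quad(1\le j\le n).
\]
By Lemma~\ref{lem:P}, these polynomials have degree at most $2\delta$ in $t$. We have $\deg_TR=\mu$ and $\deg_TR_j<\mu$. Every point $x$ of the fiber satisfies
\begin{equation}\label{eq:param}
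R(t,\lambda\cdot x)=0,\qquad R_j(t,\lambda\cdot x)=x_j\,\partial_TR(t,\lambda\cdot x).
\end{equation}

The polynomial $R$ is irreducible in $k_1[t,T]$. Indeed, it is irreducible over $k_1(t)$, because its roots are distinct and conjugate. A monic factor of $R$ in $k_1[t]$ would divide its leading coefficient in $T$, which lies in $k_0[t]$. Since $k_0$ is algebraically closed in $k_1$, this factor would lie in $k_0[t]$. It would then divide all coefficients of $\tilde P$, so it equals $1$.

Since $d\h(a)$ is invertible, there is a unique $\xi\in k_0[[t]]^n$ with $\xi(0)=a$ and $\h(\xi)=y(t)$. Put $z=\lambda\cdot\xi$ and $\sigma=4B^2+1$. We call $(Q,Q_1,\dots,Q_n)$, with entries in $k_1[t,T]$, a \emph{candidate} if the following two conditions hold.
\begin{itemize}
\item $Q\neq0$, $\deg_tQ\le2B$, $\deg_TQ\le B$ and $Q(t,z)\equiv0\bmod t^\sigma$. Among such polynomials, $(\deg_TQ,\deg_tQ)$ is lexicographically least.
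\item For all $j$, $\deg_tQ_j\le2B$, $\deg_TQ_j<\deg_TQ$ and $Q_j(t,z)\equiv\xi_j\,\partial_TQ(t,z)\bmod t^\sigma$.
\end{itemize}
Note that $\deg_TQ\ge1$, since $2B<\sigma$.

Let $\tau$ be one more indeterminate. A candidate is \emph{valid} if $Q(\tau,T)$ is squarefree and the vector $x=(Q_j(\tau,T)/\partial_TQ(\tau,T))_j$ satisfies
\[
\h(x)\equiv y(\tau),\qquad\lambda\cdot x\equiv T\pmod{Q(\tau,T)}.
\]

\begin{lemma}\label{lem:cand}
Every valid candidate equals $(R,R_1,\dots,R_n)$ up to a common factor in $k_1^*$. If $B\ge\max(\mu,\delta)$, then candidates exist and all of them are valid.
\end{lemma}
\begin{proof}
Take a valid candidate. Since $\tau$ is transcendental over $k_1$, the conditions for validity also hold with $t$ in place of $\tau$. So every root of $Q$ in $T$ is simple, and equals $\lambda\cdot x$ for a point $x$ of the fiber. Since $R$ is irreducible, $Q=cR$ with $c\in k_1[t]$. As $R(t,z)=0$, the minimality of $Q$ forces $c\in k_1$. By~\eqref{eq:param}, $Q_j$ and $cR_j$ agree at the $\mu$ roots of $R$. Their degrees in $T$ are less than $\mu$, so they are equal.

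Now suppose that $B\ge\max(\mu,\delta)$. Let $G\ne0$ satisfy $\deg_tG\le2B$, $\deg_TG\le B$ and $G(t,z)\equiv0\bmod t^\sigma$. The resultant of $R$ and $G$ with respect to $T$ has degree at most $4B^2$. It lies in the ideal $(R,G)$, so substituting $T=z$ shows that it is divisible by $t^\sigma$. It is therefore zero, and $R$ divides $G$.

Since $R$ itself satisfies the conditions on $G$, the least such polynomials are $Q=cR$ with $c\in k_1^*$. The choice $Q_j=cR_j$ completes $Q$ to a candidate. It is the only choice, because the difference of two choices is divisible by $R$ and has degree less than $\mu$ in $T$. This candidate is valid by~\eqref{eq:param}.
\end{proof}

\subsection{Specialization at $t=1$}

Expand the $\mu$ points of $\h^{-1}(y(t))$ as vectors of Puiseux series in $t-1$, with coefficients in $\bar k_0$. Call a point \emph{bounded} if all its coordinates have nonnegative valuation. Let $Z\subset\bar k_0^{\,n}$ be the set of limits at $t=1$ of the bounded points. Since $\lambda$ consists of indeterminates over $\bar k_0$, it separates the points of $Z$.

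\begin{lemma}\label{lem:limit}
We have $\Iso(\h)\subset Z\subset V(\h)$. The roots of $R(1,T)$ are the values $\lambda\cdot\zeta$ for $\zeta\in Z$. At such a root, the rational function $R_j(1,T)/\partial_TR(1,T)$ is regular and takes the value $\zeta_j$.
\end{lemma}
\begin{proof}
Since $y(1)=0$, we have $Z\subset V(\h)$. Let $\zeta\in\Iso(\h)$. Any component of $\{\h(x)=y(t)\}$ through $(\zeta,1)$ has dimension at least one, and $(\zeta,1)$ is isolated in its intersection with $t=1$. Such a component is therefore a curve on which $t$ is not constant. A branch of this curve at $(\zeta,1)$ is a bounded point with limit $\zeta$.

Up to a factor in $k_0[t]$, the polynomial $\tilde P$ is the product of the forms $T-\Lambda\cdot x$ over all points $x$ of the fiber. Multiply each form by the power of $t-1$ that makes the least valuation of its coefficients zero. At $t=1$, the form of a bounded point becomes $T-\Lambda\cdot\zeta$, and the form of an unbounded point becomes a nonzero linear form in $\Lambda$. Since $\tilde P(1,\Lambda,T)\ne0$, the remaining scalar factor has valuation zero. Hence
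\[
\tilde P(1,\Lambda,T)=\kappa(\Lambda)\prod_{\zeta\in Z}(T-\Lambda\cdot\zeta)^{\mu_\zeta},
\]
with $\kappa\neq0$ and all $\mu_\zeta\ge1$. This identifies the roots of $R(1,T)$. Taking logarithmic derivatives gives
\[
\frac{R_j(1,T)}{R(1,T)}=-\frac{\partial_j\kappa(\lambda)}{\kappa(\lambda)}+\sum_{\zeta\in Z}\frac{\mu_\zeta\,\zeta_j}{T-\lambda\cdot\zeta},
\qquad
\frac{\partial_TR(1,T)}{R(1,T)}=\sum_{\zeta\in Z}\frac{\mu_\zeta}{T-\lambda\cdot\zeta}.
\]
The last claim follows by comparing residues.
\end{proof}

\subsection{The algorithm and proof of Proposition~\ref{prop:branch}}\label{ssec:algo}

\paragraph{Algorithm {\sf OneBranch}$(\h,B)$.}
\begin{enumerate}
\item Draw $a,w,\lambda,\tau$. If $\det d\h(a)=0$, return the empty set.
\item Compute $\xi$ modulo $t^\sigma$ by Newton iteration.
\item Compute a candidate. If there is none, or if the one found is not valid, return {\sf fail}.
\item Let $q$ be the squarefree part of $Q(1,T)$. Put each fraction $Q_j(1,T)/\partial_TQ(1,T)$ in lowest terms and reduce it modulo $q$. This gives a parametrization of $Z$.
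\item Apply the local dimension test to the points of $Z$, with multiplicity bound $\deg_TQ$, using dynamic evaluation. Return the isolated points.
\end{enumerate}

In the generic run, Step~1 stops exactly when $\h$ is not dominant, and then $\Iso(\h)$ is empty. Otherwise, Lemma~\ref{lem:cand} shows that Step~3 either fails or finds $(R,R_1,\dots,R_n)$ up to a scalar, and that it does not fail when $B\ge\max(\mu,\delta)$.

Step~4 is correct by Lemma~\ref{lem:limit}. An isolated solution of multiplicity $\nu$ splits into $\nu$ points of a generic fiber, so $\nu\le\mu=\deg_TQ\le B$. Thus Step~5 is correct.

A candidate is found by solving $O(B^2+n)$ linear systems of size $O(B^2)$. The straight-line programs for $\h$ and $d\h$ are evaluated only modulo $t^\sigma$ or modulo polynomials of degree at most $B$. Hence the number of steps is polynomial in $L$, $n$ and $B$. \qed

\section{The main algorithm: proof of Theorems~\ref{thm:main}, \ref{thm:bit} and~\ref{thm:nonlin}}\label{sec:main}

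\subsection{Solving layer by layer}

In the notation of~\eqref{eq:tri}, put $W_k=\Iso(\F_1,\dots,\F_k)$, and let $W_0$ be a single point.

\begin{lemma}\label{lem:iso}
For $1\le k\le s$, we have $W_k=\{(x,x')\mid x\in W_{k-1},\ x'\in\Iso(\F_k(x,\cdot))\}$.
\end{lemma}
\begin{proof}
The points on the right are clearly isolated solutions. Conversely, let $(x,x')\in W_k$. Then $x'$ is an isolated solution of $\F_k(x,\cdot)$. Suppose that $x$ lies on an irreducible curve $C$ of solutions of $\F_1,\dots,\F_{k-1}$, and let $n$ be the size of the block $\X_k$. The variety $C\times\Omega^n$ has dimension $n+1$. By Krull's theorem, the $n$ equations $\F_k$ have no isolated solution on it, which is a contradiction.
\end{proof}

\paragraph{Algorithm {\sf Solve\_aux}$(\f,B)$.}
\begin{enumerate}
\item Draw a point $o$. If $\det d\f(o)=0$, return the empty set. Otherwise put $\F=d\f(o)^{-1}\f$.
\item Compute $\mathcal A$, $\mathcal R$, the spaces $U_k$, and a straight-line program for~\eqref{eq:tri}.
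\item For $k=1,\dots,s$, run {\sf OneBranch}$(\F_k(x,\cdot),B)$ at all $x\in W_{k-1}$ by dynamic evaluation, and deduce a parametrization of $W_k$. Return {\sf fail} if one of these runs fails or if $|W_k|>B$.
\item Express $W_s$ in the original coordinates and return its standard parametrization.
\end{enumerate}

\begin{lemma}\label{lem:aux}
{\sf Solve\_aux} takes $(L+N+B)^{O(1)}$ steps. Its generic run returns either {\sf fail} or the standard parametrization of $\Iso(\f)$. It does not fail if $\f$ is not dominant, or if $B\ge N^2\beta^*(\f)^2$, or if $B\ge\max(\mu(\f),\delta(\f))$.
\end{lemma}
\begin{proof}
Step~1 settles the case where $\f$ is not dominant.

For Step~2, draw $N^2$ points. In the generic run, the values of $d\F$ at these points span the same space as all values of $d\F$. We obtain $\mathcal A$ by closing this space under products, which takes at most $N^2$ rounds. In characteristic zero, Dickson's criterion gives
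\[
\mathcal R=\{A\in\mathcal A\mid\mathrm{tr}(AA')=0\text{ for all }A'\in\mathcal A\};
\]
see~\cite{FR}. So Step~2 is linear algebra of polynomial size over the field generated by the draws, and it yields bases of the $\Omega$-spaces defined in Subsection~\ref{ssec:layers}.

In Step~3, Proposition~\ref{prop:branch} and Lemma~\ref{lem:iso} show that, unless a run fails, dynamic evaluation produces the coordinate ring of $W_k$. This ring comes with a basis of at most $B^2$ elements, its multiplication and the coordinate functions. We try the forms $u=X_1+iX_2+\cdots$ for $i=1,2,\dots$, until multiplication by $u$ has a squarefree characteristic polynomial. We then express the coordinates in the powers of $u$. This gives the standard parametrization of $W_k$ in a polynomial number of steps. In particular, towers of extensions do not build up from one layer to the next. Step~4 is done in the same way.

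Under either of the two lower bounds on $B$, Proposition~\ref{prop:layers} and~\eqref{eq:mu} give $\max(\mu(\h),\delta(\h))\le B$ for every layer $\h$. They also give $|W_k|\le\mu(\f)\le B$. So nothing fails.
\end{proof}

\subsection{Arithmetic complexity}

Let $\Theta=\Theta(L,N,B)\ge B+3$ be an explicit polynomial bound on the number of steps in Lemma~\ref{lem:aux}. Algorithm {\sf Solve} runs {\sf Solve\_aux} for $B=1,2,4,\dots$, with fresh draws from $\{1,\dots,2^{3\Theta}\}$, and returns the first output other than {\sf fail}. A run that divides by zero or exceeds $\Theta$ steps counts as a failure. Each random integer is built with $O(\Theta)$ field operations.

The standard parametrization of $\Iso(\f)$ has its coefficients in $\K$, so Lemma~\ref{lem:random} applies. With probability at least
\[
1-\sum_{B\ge1}2^{-B-3}=7/8,
\]
every run has the same output as the corresponding generic run. In that case the answer is correct, and it is reached with $B\le2N^2\beta^*(\f)^2$. This proves Theorem~\ref{thm:main}.

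Corollary~\ref{cor:mh} follows from Lemma~\ref{lem:mh} when $\f$ is dominant. Otherwise the algorithm stops at $B=1$.

In the situation of Theorem~\ref{thm:nonlin}, we have $\mu(\f)=\mu(\g)\le\beta(\g)$, and Proposition~\ref{prop:conn} gives $\delta(\f)\le e^2N^2\beta(\g)^2$. So the answer is reached with $B\le2e^2N^2\beta(\g)^2$.

\subsection{Bit complexity}

Let $\K=\Q$. Fix $B$ and the random draws. The run of {\sf Solve\_aux} is then a deterministic computation of at most $\Theta$ steps, starting from integers of at most $b+3\Theta+1$ bits.

Represent its values by unsimplified fractions, and let $\Pi$ be the product of all denominators and all nonzero numerators. If all numerators and denominators have at most $\ell$ bits before a step, they have at most $2\ell+1$ bits after it. So $\Pi$ has at most $S$ bits, for an explicit $S=2^{O(\Theta)}(b+1)$, and we may take $S\ge2^\Theta$. Modulo any prime that does not divide $\Pi$, the computation follows the same branches and outputs the reduction of its rational output.

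We use random primes from $[S^6,2S^6]$. There are at least a constant times $S^6/\log S$ of them. Sampling one, with an error probability that can be made negligible, and running the computation modulo it, takes $(\Theta+b)^{O(1)}$ bit operations.

The first prime tells us whether the run fails, in which case we double $B$. Otherwise it tells us the number of solutions. Then, for $j=0,1,\dots$, we run the computation modulo $2^j$ new primes, and apply Chinese remaindering and rational reconstruction~\cite{GG}. We accept the result if it agrees with the output modulo one more new prime. Reconstruction is correct as soon as the product of the primes exceeds $2^{2H+1}$. So we use $O(H)$ primes, where $H\le S$.

There are three ways for a prime to be bad: it divides $\Pi$, it repeats an earlier prime, or it lets a wrong reconstruction pass the test. In the last case it divides a given nonzero integer of $O(S\log S)$ bits. Each of the $O(S)$ primes must therefore avoid $O(S\log S)$ values. The total probability of error is $O(S^{-4}\log^2S)$, which is below $2^{-\Theta}$ after enlarging $S$ by a constant factor. Summed over $B$, this adds at most $1/8$ to the error probability of {\sf Solve}.

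Chinese remaindering and rational reconstruction take softly linear time for each coefficient, and $\log H\le\log S$ is polynomial in $\Theta$ and $b$. So the total cost is $(\Theta+b)^{O(1)}H$. The bounds on the last value of $B$ found above now give Theorem~\ref{thm:bit} and the remaining part of Theorem~\ref{thm:nonlin}. \qed

\begin{remark}
Unless $\mathrm{NP}\subset\mathrm{BPP}$, one cannot replace $\beta^*(\f)$ by $|\Iso(\f)|$ in Theorem~\ref{thm:bit}. Indeed, let $\Phi$ be the arithmetization of a Boolean formula. The solutions of the square system $X_i^2=X_i$, $X_0\Phi=1$ correspond to its satisfying assignments, so running the algorithm with a polynomial time limit would decide satisfiability. We do not know whether $\beta^*(\f)$ can be replaced by $\mu(\f)$. The case $\mu(\f)=1$ is the problem of inverting an arbitrary birational polynomial map.
\end{remark}

\section{Application to polynomial minimization}\label{sec:min}

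\subsection{A Lagrangian formulation}

Let $\h=(h_1,\dots,h_p)$ be in $\Z[X_1,\dots,X_n]$, with $p\le n$, and let $c\in\Z^n$. We want the minimum of $c\cdot x$ on $V(\h)\cap\R^n$. With multipliers $Z_1,\dots,Z_p$, the Lagrange system
\[
\mathcal W=\Big(\h,\ \sum_{i=1}^pZ_i\nabla h_i-c\Big)
\]
is square, in $n+p$ unknowns.

Replace $\h$ by $M'\circ\h\circ M$ and $c$ by $M^{\mathsf T}c$, with $M$ and $M'$ invertible. The new Lagrange system is
\[
\mathrm{diag}(M',M^{\mathsf T})\circ\mathcal W\circ\mathrm{diag}(M,M'^{\mathsf T}).
\]
So $\beta^*(\mathcal W)$ is the same for all these presentations of the problem.

\begin{theorem}\label{thm:min}
Let $\h$ be given by a straight-line program of length $L$. Suppose that its constants and the entries of $c$ are integers of at most $b$ bits. Assume that some real point $(x,z)$ of $\Iso(\mathcal W)$ has $x$ a global minimizer. Let $H$ be the height of the standard parametrization of $\Iso(\mathcal W)$. Then, with probability at least $3/4$, a defining polynomial and an isolating interval for the minimum are computed in
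\[
(L+n+b+\beta^*(\mathcal W)+H)^{O(1)}
\]
bit operations. Moreover, $\beta^*(\mathcal W)$ is at most every multi-homogeneous B\'ezout number of the Lagrange system of every presentation of the problem as above.
\end{theorem}
\begin{proof}
The system $\mathcal W$ has a straight-line program of length $(L+n)^{O(1)}$, so Theorem~\ref{thm:bit} computes $\Iso(\mathcal W)$. Every real point of this set projects to a feasible point, and one of them projects to a minimizer. So the minimum is the least value of $\sum_jc_jv_j/q'$ at a real root of $q$. This value can be isolated in time polynomial in the size of the parametrization~\cite[Chapter~10]{BPR}. Since $\Iso(\mathcal W)$ is not empty, $\mathcal W$ is dominant, and the last claim follows from Lemma~\ref{lem:mh}.
\end{proof}

The assumption holds if the minimum is attained, the Jacobian matrix of $\h$ has rank $p$ on $V(\h)$, and there are finitely many complex critical points. The last two conditions are part of the genericity assumption of~\cite{SS}. Here the critical points may be degenerate.

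\subsection{An explicit bound for chained constraints}

Suppose that, in some unknown presentation, the variables are $u=(u_1,\dots,u_k)$ and $x_1,\dots,x_p$, and the constraints have the form $h_i(u,x_{i-1},x_i)$, with $x_0=0$. Suppose that $h_i$ has degree at most $d\ge 1$ in $u$, and at most one in each of $x_{i-1}$ and $x_i$. Such constraints describe a continued fraction, or a scalar Riccati recurrence, with $k$ design parameters. When the constraints are nonlinear, the bihomogeneous count used in~\cite{SS} is at least $2^p$. We claim that
\[
\beta^*(\mathcal W)\le\big(O(p^3d)\big)^k .
\]

Pair $h_i$ with $x_i$, the Lagrange equation for $x_i$ with $Z_i$, and the Lagrange equation for $u_j$ with $u_j$. Perturb the equations as in the definition of $\beta$. The first $p$ equations give $x_1,\dots,x_p$ in turn, as fractions in $u$ of degree at most $pd$. The next $p$ equations give $Z_p,\dots,Z_1$ in turn, as fractions of degree $O(p^2d)$. By $\sf I_1$, the coefficients by which we divide do not vanish at any solution. The last $k$ equations become equations of degree $O(p^3d)$ in $u$, and B\'ezout's theorem proves the claim.

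For fixed $k$, the isolated solutions of $\mathcal W$ are thus computed with a number of field operations polynomial in $L$, $n$ and $d$, whatever presentation is given.

\section{Proof of Propositions~\ref{prop:conn} and~\ref{prop:layers}}\label{sec:proof}

\paragraph{Connected systems.}
We first prove Proposition~\ref{prop:conn}. Put $E_i=\langle1,X_i,g_i\rangle$ and $\beta=\beta(\g)$. Let $\beta_{i,j}$ be the index obtained from $[E_1,\dots,E_n]$ by replacing $E_i$ with $E_j$.

\begin{lemma}\label{lem:AF}
If $\g$ is connected, then $\beta_{i,j}\le\beta^2$ for all $i,j$.
\end{lemma}
\begin{proof}
We have $\beta_{i,i}=\beta$. For $i\ne j$, property $\sf I_3$ reads $\beta_{i,j}\beta_{j,i}\le\beta^2$. So it is enough to prove that $\beta_{j,i}\ge1$.

Let $i=i_0\to i_1\to\cdots\to i_r=j$ be a shortest path in the dependency graph. Choose $X_i$ and $g_i$ from the two copies of $E_i$. Choose $g_{i_l}$ from $E_{i_l}$ for $0<l<r$, and choose $X_k$ from $E_k$ for every $k$ off the path. Up to sign, the Jacobian determinant of these $n$ polynomials is
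\[
\det\big(\partial g_{i_{l-1}}/\partial X_{i_{l'}}\big)_{1\le l,l'\le r}.
\]
The diagonal entries are nonzero. The entries with $l'>l$ vanish, because the path is shortest. So the chosen polynomials define a dominant map. After subtracting generic constants they have an isolated common zero, and hence $\beta_{j,i}\ge1$.
\end{proof}

Write the system~\eqref{eq:delta} for $\psi\circ\g\circ\varphi$, and take $\varphi(x)$ as the new unknown. The system becomes
\[
\g(x)=\psi^{-1}(y+tw),\qquad\lambda\cdot\varphi^{-1}(x)=c .
\]
Its $i$th equation lies in $\langle1,t\rangle^eE_i$, and its last equation lies in $E_1^e\cdots E_n^e$. Expand the index of these $n+1$ spaces by $\sf I_2$.

A term in which $\langle1,t\rangle$ does not occur is zero, since its equations do not involve $t$ and have no isolated solution. A term in which $\langle1,t\rangle$ occurs more than once is also zero, since its generic system is inconsistent. The remaining terms add up to $e^2\sum_{i,j}\beta_{i,j}$. Lemma~\ref{lem:AF} now gives Proposition~\ref{prop:conn}. \qed

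\paragraph{Triangular maps and products.}
We need to know how $\mu$ and $\delta$ behave under restrictions, quotients and products.

\begin{lemma}\label{lem:sub}
Let $\h(\X',\X'')=(\h'(\X'),\h''(\X',\X''))$ be dominant, with $\h'$ square, and write $\h''_x=\h''(x,\cdot)$.
\begin{enumerate}
\item For generic $x$, we have $\mu(\h)=\mu(\h')\,\mu(\h''_x)$.
\item We have $\mu(\h')\le\mu(\h)$ and $\delta(\h')\le\delta(\h)$.
\item For every $x$, we have $\mu(\h''_x)\le\mu(\h)$ and $\delta(\h''_x)\le\delta(\h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $d\h$ is block triangular, $\h'$ is dominant, and so is $\h''_x$ for generic $x$. Let $\mathcal O$ be a dense open set of points $x$ on which $\mu(\h''_x)$ takes its generic value. For generic $y'$, the $\mu(\h')$ solutions of $\h'=y'$ lie in $\mathcal O$, by $\sf I_1$. Choosing $y''$ generic afterwards proves the first item. The inequalities on $\mu$ follow, using $\sf I_0$ for special values of $x$.

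For the second item, take a generic system~\eqref{eq:delta} for $\h'$. Its $\delta(\h')$ solutions $(x,t)$ have $x\in\mathcal O$, by $\sf I_1$. Add the equations $\h''=y''$, with $y''$ generic. The result is a system of the form~\eqref{eq:delta} for $\h$, and it has an isolated solution above each $(x,t)$. So $\delta(\h')\le\delta(\h)$ by $\sf I_0$.

For the third item, $\sf I_0$ allows us to assume that $x$ is generic. Then $x$ is an isolated solution of $\h'=\h'(x)$. Take a generic system~\eqref{eq:delta} for $\h''_x$. In it, replace $\h''_x$ by $\h''$, and add the equations $\h'=\h'(x)$. The result is a system of the form~\eqref{eq:delta} for $\h$, with at least $\delta(\h''_x)$ isolated solutions.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $\h=\h_1\times\cdots\times\h_r$ be a product of dominant square systems in disjoint sets of variables. Then
\[
\delta(\h)\le\sum_{l=1}^r\delta(\h_l)\prod_{l'\ne l}\mu(\h_{l'}).
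\]
\end{lemma}
\begin{proof}
The space of all affine forms is contained in the product of the spaces of affine forms in the separate sets of variables. By $\sf I_2$, $\delta(\h)$ is at most a sum of $r$ indices. The $l$th index counts the solutions of a generic system~\eqref{eq:delta} whose last equation involves only the variables of $\h_l$. There are $\delta(\h_l)$ choices for these variables and $t$. For each choice and each $l'\ne l$, there are at most $\mu(\h_{l'})$ choices for the variables of $\h_{l'}$.
\end{proof}

The map $\F$ has the same invariants $\mu$ and $\delta$ as $\f$. Apply the second item of Lemma~\ref{lem:sub} to pass from $\F$ to $(\F_1,\dots,\F_k)$, and then the third item to pass to a layer. This proves all of Proposition~\ref{prop:layers} except the bound $\delta(\h)\le N^2\beta^*(\f)^2$.

\paragraph{Maps induced on subquotients.}
If $U$ is an $\mathcal A$-submodule of $V$ and $u\in U$, then for every $x\in V$ formal integration gives
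\[
\F(x+u)-\F(x)=\int_0^1d\F(x+\rho u)\,u\,d\rho\ \in U .
\]
So for submodules $U'\subset U$, the formula $u\mapsto\F(x+u)-\F(x)$ defines a polynomial map
\[
\F_x^{U/U'}:U/U'\to U/U'.
\]
Its differentials are induced by elements of $\mathcal A$, and it is dominant when $d\F(x)$ is invertible. These maps commute with every linear map between subquotients that is induced by the identity of $V$.

Up to translations in the source and the target, the layers are the maps $\F_x^{U_{k-1}/U_k}$. By $\sf I_0$, it suffices to bound their curve degrees for generic $x$. We assume from now on that $x$ is generic.

\paragraph{The hidden flag.}
Choose $\g=M'\circ\f\circ M$ with $\beta(\g)=\beta^*(\f)$. Order the strong components $I_1,\dots,I_r$ of its dependency graph so that the equations indexed by $I_l$ involve only variables indexed by $I_1\cup\cdots\cup I_l$. Let $\g_l$ be the system formed by the equations of $I_l$, in the variables of $I_l$, with the earlier variables set to the coordinates of $M^{-1}x$.

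Since $x$ is generic, each $\g_l$ is connected. Put $\beta_l=\beta(\g_l)\ge1$. The system $(g_i+\alpha_iX_i)_i$ has the same triangular shape as $\g$. Applying the first item of Lemma~\ref{lem:sub} to it repeatedly, with generic $\alpha_i$, gives
\begin{equation}\label{eq:prodbeta}
\beta_1\cdots\beta_r=\beta^*(\f).
\end{equation}

Let $V_l$ be the image under $M$ of the subspace where the coordinates indexed by $I_1\cup\cdots\cup I_{l-1}$ vanish. Thus $V=V_1\supset\cdots\supset V_{r+1}=0$. We have
\[
\F=M\,d\g(M^{-1}o)^{-1}\circ\g\circ M^{-1}.
\]
Every Jacobian matrix of $\g$ preserves the subspaces $M^{-1}V_l$, and so does the inverse of $d\g(M^{-1}o)$. Hence the $V_l$ are $\mathcal A$-submodules. Moreover, $\F_x^{V_l/V_{l+1}}$ is obtained from $\g_l$ by composing on both sides with invertible affine maps. Proposition~\ref{prop:conn} therefore gives
\begin{equation}\label{eq:hidden}
\mu\big(\F_x^{V_l/V_{l+1}}\big)\le\beta_l,\qquad\delta\big(\F_x^{V_l/V_{l+1}}\big)\le|I_l|^2\beta_l^2 .
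\end{equation}

\paragraph{Comparing the two flags.}
Fix $k$, and put $G=U_{k-1}/U_k$ and $\h=\F_x^{G}$. Let $G_l$ be the image of $U_{k-1}\cap V_l$ in $G$, so that $G=G_1\supset\cdots\supset G_{r+1}=0$.

The module $G$ is semisimple. So we can choose submodules $C_l$ with $G_l=C_l\oplus G_{l+1}$, and then $G=\bigoplus_lC_l$. All differentials of $\h$ are block diagonal for this decomposition. Hence $\h$ is a product of maps $\h_l:C_l\to C_l$, where we omit the indices with $C_l=0$. The isomorphism $C_l\simeq G_l/G_{l+1}$ identifies $\h_l$ with the map induced on $G_l/G_{l+1}$.

The identity of $V$ induces a surjection and an injection of $\mathcal A$-modules:
\[
G_l/G_{l+1}\ \twoheadleftarrow\ \frac{U_{k-1}\cap V_l}{U_{k-1}\cap V_{l+1}}\ \hookrightarrow\ V_l/V_{l+1}.
\]
So $\h_l$ is obtained from $\F_x^{V_l/V_{l+1}}$ by restricting to a submodule and then passing to a quotient. In adapted coordinates, these are the operations of the third and second items of Lemma~\ref{lem:sub}. All the maps involved are dominant, because $x$ is generic. By~\eqref{eq:hidden},
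\[
\mu(\h_l)\le\beta_l,\qquad\delta(\h_l)\le|I_l|^2\beta_l^2 .
\]

\paragraph{Conclusion.}
Lemma~\ref{lem:prod} and~\eqref{eq:prodbeta} give
\[
\delta(\h)\le\sum_{l=1}^r|I_l|^2\beta_l^2\prod_{l'\ne l}\beta_{l'}\le\beta^*(\f)^2\sum_{l=1}^r|I_l|^2\le N^2\beta^*(\f)^2 .
\]
This completes the proof of Proposition~\ref{prop:layers}. \qed

\end{document}
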